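\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\n}{\mathbf n}

\begin{document}

\title[Loss of Moments for Stochastic Landmarks]{Loss of Moments for Gaussian-Kernel Landmarks with Transport Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic landmark model of Arnaudon, Holm and Sommer is fitted to data by evolving the first two moments of the positions and momenta. We ask whether these moments exist. We consider the Gaussian kernel in dimension $d\ge2$, distinct initial landmarks with non-zero momenta, and smooth noise fields with Gaussian decay that satisfy two spanning conditions. Regular arrays of Gaussian noise fields with at least four centres per side qualify. The solution is then global, and the positions and the energy have moments of all orders. For the momenta, the answer depends on the number $N$ of landmarks. For $N=1$ all moments are finite. For $N=2$ the moment of order $k$ at time $t$ is finite when $kt$ is small and infinite when $kt$ is large. For $N\ge3$ every moment of positive order is infinite at every positive time, however weak the noise, and the positions have no density in $L^\gamma$ for any $\gamma>1$.
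\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study the tails of the probability distributions generated by stochastic landmark dynamics. The question comes from the work of Arnaudon, Holm and Sommer \cite{AHS19}, who brought the transport noise of \cite{Hol15} into Large Deformation Diffeomorphic Metric Mapping. For $N$ landmarks $q_i\in\R^d$ with momenta $p_i$, their model is
\begin{align}
\begin{split}
dq_i&=\frac{\partial h}{\partial p_i}\,dt+\sum_{l=1}^J\sigma_l(q_i)\circ dW^l_t\,,\\
dp_i&=-\frac{\partial h}{\partial q_i}\,dt-\sum_{l=1}^J\nabla\sigma_l(q_i)^Tp_i\circ dW^l_t\,,
\end{split}\label{sde}
\end{align}
where the $\sigma_l$ are fixed vector fields and $h=\frac12\sum_{i,j}p_i\cdot p_j\,K(q_i-q_j)$.

Two methods for inferring the $\sigma_l$ are proposed in \cite{AHS19}. The first integrates approximate equations for the moments $\langle q\rangle$, $\langle p\rangle$, $\langle qq\rangle$, $\langle pq\rangle$ and $\langle pp\rangle$. The second samples diffusion bridges, and is justified under the assumption that the positions have a bounded density. Each method thus presupposes a property of the tails of the solution. To our knowledge, neither property has been examined.

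We will show that both fail. We take $d\ge2$, the Gaussian kernel $K$, non-zero initial momenta, and a class of localised noise fields that contains the four by four Gaussian arrays of \cite[Section 5.1]{AHS19}. Theorem~\ref{main} then gives the following picture, for all $k,t>0$.
\begin{center}
\medskip
\begin{tabular}{c|c|l}
 & $\E|q(t)|^k$, $\E\,h^k$ & $\E|p_i(t)|^k$\\ \hline
$N=1$ & finite & finite\\
$N=2$ & finite & finite if $kt<\tau_-$, infinite if $kt>\tau_+$\\
$N\ge3$ & finite & infinite
\end{tabular}
\medskip
\end{center}
The constants $0<\tau_-\le\tau_+<\infty$ do not depend on the initial state. The moments of the inverse distances $|q_i-q_j|^{-1}$ behave like those of the momenta.

The deterministic ingredient of this result is known. McLachlan and Marsland \cite{MM07} found that two landmarks can capture each other, with a distance that decays and momenta that grow exponentially; see also \cite{MMM12,CEH16}. We use their reduction of the two-body problem and their capture criterion. Rigorous work on close encounters of landmarks has since focused on whether collisions occur in finite time, for geodesics \cite{HPS26} and for Riemannian Brownian motion \cite{HHS24,HS26}. Bridge sampling for \eqref{sde} was developed further in \cite{AMSS22}, and \cite{SYB25} is a recent survey. In other settings, moments that become infinite at a finite time are familiar from stochastic volatility models \cite{AP07}, and heavy stationary tails occur in noisy chains of oscillators \cite{Hai09}.

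The mechanism here is a competition between two exponentials. The noise can raise the momenta to a large size $\lambda$ with probability at least $e^{-C\lambda}$. A capture at rate $a\lambda$ then multiplies them by about $e^{a\lambda t}$. The $k$-th moment is therefore infinite once $kt$ is large compared with $C/a$. For two landmarks, a virial inequality keeps this ratio away from zero. With a third landmark it can be made arbitrarily small. A tight, spinning pair stays where the noise acts, and so it can be given a large spin $L$ at a cost of only $\log L$. When the pair breaks up, one of its members meets the third landmark head-on and captures it at a rate of order $\sqrt L$.

\subsection*{Plan of this work}
Section~\ref{sec:model} states the result and proves the energy estimate. Section~\ref{sec:two} treats pairs of landmarks and the virial inequality. In section~\ref{sec:loss}, we reduce the loss of moments to a deterministic control problem. The controls are constructed in the two appendices.

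\section{Stochastic Landmarks and Their Energy}\label{sec:model}

\subsection{The Model}
Throughout, $d\ge2$ and $K(x)=e^{-|x|^2/2}$. Other kernel widths reduce to this one by a change of units. We write $Z_t=(q(t),p(t))$ and
\[
M=\{(q,p):q_i\ne q_j\text{ for }i\ne j\},\qquad M_*=\{(q,p)\in M:p_i\neq0\text{ for all }i\}.
\]
The cotangent lift $X_v$ of a vector field $v$ on $\R^d$ is defined by $X_vq_i=v(q_i)$ and $X_vp_i=-\nabla v(q_i)^Tp_i$, and we put $X_l=X_{\sigma_l}$. At each point of $M$, the Hamiltonian vector field $X_h$ agrees with $X_u$, where
\[
u=K*m,\qquad m=\sum_ip_i\,\delta_{q_i}\,.
\]
The generator of \eqref{sde} is $\mathscr L=X_h+\frac12\sum_lX_l^2$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The Noise Fields}

\begin{assumption}\label{A}
The fields $\sigma_1,\dots,\sigma_J$ are smooth and satisfy the following.
\begin{enumerate}[(i)]
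\item For every $k\ge0$, $|\nabla^k\sigma_l(x)|\le C_ke^{-c|x|^2}$.
\item Any values and first derivatives prescribed at $N$ distinct points are attained by an element of the Lie algebra generated by the $\sigma_l$.
\item At some point, which we take as the origin, the $2$-jets of the $\sigma_l$ span all $2$-jets of vector fields.
\end{enumerate}
\end{assumption}

\begin{lemma}
Let the $\sigma_l$ be non-zero multiples of the fields $e^{-|x-\delta|^2/2\varrho^2}e_\alpha$, where $1\le\alpha\le d$ and $\delta$ runs over a finite cubic grid, parallel to the axes, with at least four points per side. Then Assumption~\ref{A} holds for every $N$.
\end{lemma}

\begin{proof}
Condition (i) is clear. After a translation, the grid contains $\beta\{0,1,2,3\}^d$. Put $f=e^{-|x|^2/2\varrho^2}$ and use the global coordinates $y_\alpha=e^{\beta x^\alpha/\varrho^2}$. The span of the $\sigma_l$ contains $fy^\nu e_\alpha$ for $\nu\in\{0,1,2,3\}^d$, which gives (iii). Next,
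\[
[f^ny^\nu e_\alpha,f^ny^\mu e_\alpha]=\beta\varrho^{-2}(\mu_\alpha-\nu_\alpha)f^{2n}y^{\nu+\mu}e_\alpha\,.
\]
The sums of two distinct numbers among $j$ consecutive integers fill $2j-3$ consecutive integers. By induction, the Lie algebra contains $f^{2^k}y^\nu e_\alpha$ for all $\nu$ in a cube with $2^k+3$ points per side. It thus contains a fixed positive function times $e_\alpha$ times any polynomial in $y$ of degree at most $2^k$. Hermite interpolation gives (ii).
\end{proof}

\subsection{The Main Result}
We are concerned with the moments
\begin{align}
\E\,|p_i(t)|^k\qquad\text{and}\qquad\E\,|q_i(t)-q_j(t)|^{-k},\quad i\ne j.\label{moments}
\end{align}

\begin{theorem}\label{main}
Let $d\ge2$, let $K$ be the Gaussian kernel, and suppose that Assumption~\ref{A} holds. For every $Z_0\in M_*$, the solution of \eqref{sde} exists in $M_*$ for all time, and the following hold for $k,t>0$.
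\begin{enumerate}[(a)]
\item $\E|q(t)|^k$ and $\E\,h(Z_t)^k$ are finite. In particular, so is $\E|p(t)|^k$ if $N=1$.
\item Let $N=2$. There are constants $0<\tau_-\le\tau_+<\infty$, depending only on the noise fields, such that the moments \eqref{moments} are finite if $kt<\tau_-$ and infinite if $kt>\tau_+$. For $t>\tau_+/d$, the law of $q(t)$ has no bounded density.
\item Let $N\ge3$. All the moments \eqref{moments} are infinite, and the law of $q(t)$ has no density in $L^\gamma(\R^{dN})$ for any $1<\gamma\le\infty$.
\end{enumerate}
The statements on infinite moments and on densities also hold for any random $Z_0\in M_*$ independent of the noise.
\end{theorem}

\subsection{The Energy Estimate}
The drift of \eqref{sde} is quadratic in $p$ and the noise does not conserve $h$, so even global existence needs an argument. The difficulty is that $h$ degenerates when landmarks cluster. We use the Tur\'an--Nazarov inequality \cite{Naz94}: if $f(t)=\sum_{j=1}^Nc_je^{i\lambda_jt}$ with real $\lambda_j$, and $S$ is a subset of positive measure of an interval $I$, then
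\begin{align}
\sup_I|f|\le\big(C|I|/|S|\big)^{N-1}\sup_S|f|\,,\label{TN}
\end{align}
with $C$ absolute. Inequalities of this type were combined with Gaussian weights in \cite{EMM20}.

\begin{lemma}\label{energy}
On $M$ we have $|X_lh|+|X_l^2h|\le Ch$.
\end{lemma}

\begin{proof}
Fix a unit vector $\theta$ and let $f(t)$ be a component of $\hat m(t\theta)$. The set $S$ of $t\in[\frac12,1]$ with $|f(t)|^2\le4\int_{1/2}^1|f|^2$ has measure at least $\frac14$. Hence \eqref{TN} gives
\[
|\hat m(t\theta)|^2\le C(1+t)^{2N-2}\int_{1/2}^1|\hat m(s\theta)|^2ds,\qquad t\ge0.
\]
Since $h$ is a constant times $\int e^{-|\xi|^2/2}|\hat m|^2d\xi$, integration in polar coordinates yields $\|m\|^2_{H^{-N-d}}\le Ch$, uniformly in the positions.

For a test field $w$, we have $X_l\langle m,w\rangle=\langle m,\sigma_l\cdot\nabla w-w\cdot\nabla\sigma_l\rangle$. Thus $X_l$ acts on $m$ as a first order differential operator whose coefficients are bounded with all their derivatives. Consequently $m$, $X_lm$ and $X_l^2m$ have norms at most $C\sqrt h$ in $H^{-N-d-2}$. The bilinear form $\langle\cdot,K*\cdot\rangle$ is bounded on this space, and $2h=\langle m,K*m\rangle$.
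\end{proof}

\begin{proposition}\label{global}
A solution starting at a point of $M_*$ stays in $M_*$ for all time. The suprema over $[0,t]$ of $h$, $|q|$, $\big|\log|p_i|\big|$ and $\big|\log|q_i-q_j|\big|$ have finite moments of all orders.
\end{proposition}

\begin{proof}
We work up to the lifetime of the local solution in $M_*$. By Lemma~\ref{energy}, $\log h$ has bounded It\^o coefficients, so $\sup h$ has all moments. The Cauchy--Schwarz inequality in Fourier space gives $\|u\|_{C^1}\le C\sqrt h$. Therefore $q_i$, $\log|p_i|$ and $\log|q_i-q_j|$ have bounded diffusion coefficients and drifts bounded by $C(1+\sqrt h)$. This proves the moment bounds. They confine almost every path to a compact subset of $M_*$ on bounded time intervals, so the lifetime is infinite.
\end{proof}

This proves Theorem~\ref{main}(a).

\begin{remark}[Additive noise]
In the model of \cite{TV12}, the noise is an additive force on each landmark. Then $\sqrt{1+h}$ has bounded It\^o coefficients, and its supremum has Gaussian tails. Applying the argument above to $\log(1+|p|^2)$ and $\log|q_i-q_j|$ shows that all the moments \eqref{moments} are finite. The loss of moments therefore distinguishes the two kinds of noise compared in \cite{AHS19}.
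\end{remark}

\section{Pairs of Landmarks}\label{sec:two}

\subsection{The Deterministic Dynamics}
For two landmarks, we introduce
\[
\bar q=\tfrac12(q_1+q_2),\quad r=q_1-q_2,\quad P=p_1+p_2,\quad\pi=\tfrac12(p_1-p_2),
\]
together with the virial $D=\pi\cdot r$ and the spin $\omega=\pi\wedge r$, so that $D^2+|\omega|^2=|\pi|^2|r|^2$. With $K=K(r)$, put
\[
\kappa=\frac{2(1-K)}{|r|^2}\,,\qquad g=2(1-K)-|r|^2K\,.
\]
Then $1/\kappa-1\asymp|r|^2$ and $\frac14|r|^4K\le g\le\frac14|r|^4$. The Hamiltonian is $h=(1-K)|\pi|^2+\frac14(1+K)|P|^2$, and Hamilton's equations give
\begin{gather}
\dot{\bar q}=\tfrac12(1+K)P,\qquad\dot r=2(1-K)\pi,\qquad\dot\pi=-\big(|\pi|^2-\tfrac14|P|^2\big)Kr,\label{pair1}\\
\tfrac{d}{dt}\log|r|=\kappa D,\qquad\dot D=g|\pi|^2+\tfrac14|r|^2K|P|^2.\label{pair2}
\end{gather}
In particular, $0\le\dot D\le|r|^2(D^2+|\omega|^2+|P|^2)$. The quantities $P$, $\omega$ and
\[
\cE=2h-|P|^2=-2(1-K)\,p_1\cdot p_2=\kappa\big(D^2+|\omega|^2-\tfrac14|r|^2|P|^2\big)
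\]
are conserved, and
\begin{align}
D^2=\big(\cE-|\omega|^2\big)+\cE\,(1/\kappa-1)+\tfrac14|r|^2|P|^2.\label{D2}
\end{align}
Suppose that $\cE-|\omega|^2=a^2$ with $a>0$, and that $D<0$ initially. Then $D\le-a$ at all later times, $r\to0$ exponentially, and $D\to-a$. This is the capture of \cite{MM07}.

\subsection{External Fields}
For a vector field $v$, put $A_\pm=\frac12(\nabla v(q_1)\pm\nabla v(q_2))$. Then
\begin{align}
\begin{aligned}
X_v\bar q&=\tfrac12\big(v(q_1)+v(q_2)\big),&X_vP&=-A_+^TP-2A_-^T\pi,\\
X_vr&=v(q_1)-v(q_2),&X_v\pi&=-A_+^T\pi-\tfrac12A_-^TP.
\end{aligned}\label{ext}
\end{align}
We will divide larger configurations into \emph{clusters}, each of which is a pair or a single landmark. The \emph{variables} of a pair are $\bar q,P,D,\omega,\cE,\log|r|$, and its \emph{size} is $S=1+|P|+|r|+|D|+|\omega|$. The variables of a single landmark are $\bar q=q_j$ and $P=p_j$, and its size is $1+|P|$.

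\begin{lemma}\label{tidal}
There is an integer $n$ with the following property. If all clusters have size at most $S$ and lie at distance at least $\Delta$ from each other, then their interaction changes the time derivative of each variable by at most $CS^ne^{-c\Delta^2}$. The same bound holds for $X_lf$ and $X_l^2f$, where $f$ is a variable of a cluster at distance at least $\Delta$ from the origin.
\end{lemma}

\begin{proof}
Let $\|v\|$ be the $C^3$ norm of $v$ on the unit balls around the landmarks of a cluster. In \eqref{ext}, both $X_vr$ and $A_-$ are $O(\|v\||r|)$, and their derivatives along $X_v$ are $O(\|v\|^2|r|)$. So $\pi$ enters $X_vf$ and $X_v^2f$ only through $|\pi||r|\le S$. It follows that $|X_v^jf|$, for $j=1,2$, is at most $C\|v\|^j$ times a fixed power of $S$.

For $v=\sigma_l$, we conclude by Assumption~\ref{A}(i). The interaction corresponds to $v=\sum p_jK(\cdot-q_j)$, summed over the other clusters. A pair contributes
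\[
\tfrac12P\big(K(\cdot-q_1)+K(\cdot-q_2)\big)+\pi\big(K(\cdot-q_1)-K(\cdot-q_2)\big).
\]
Using the mean value theorem when $|r|\le1$, we obtain $\|v\|\le CSe^{-\Delta^2/4}$.
\end{proof}

\subsection{A Virial Inequality}
A fast capture requires $D$ to be large and negative, whereas the drift \eqref{pair2} increases $D$. We now modify $D$ so that its drift dominates its noise on the whole phase space.

\begin{proposition}\label{finite}
For $N=2$, there is $\tau_->0$ such that the moments \eqref{moments} are finite for every initial point in $M_*$ whenever $kt<\tau_-$.
\end{proposition}

\begin{proof}
Let $\chi(x)=(1+|x|^2/8)^{-1/2}$ and $b(x)=\chi(x)x$. The field $b$ is bounded and $|\nabla^2b|\le C\chi^2$. The symmetric matrix $\nabla b$ has eigenvalue $\chi^3$ along $x$ and $\chi$ on $x^\perp$. Take a smooth $0\le\eta(r)\le1$ that vanishes for $|r|\le1$ and equals $1$ for $|r|\ge2$, and define
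\[
F=\pi\cdot b(r)+\delta\,\eta(r)\sum_{i=1}^2p_i\cdot b(q_i).
\]

We first bound the drift. Split $\pi=\pi_\parallel+\pi_\perp$ along and across $r$. By \eqref{pair1},
\begin{align*}
X_h\big(\pi\cdot b(r)\big)&=\chi g|\pi_\perp|^2+\chi^3\big(g-\tfrac18|r|^4K\big)|\pi_\parallel|^2+\tfrac14\chi|r|^2K|P|^2\\
&\ge\tfrac12g\,\pi\cdot\nabla b(r)\pi+\tfrac14\chi|r|^2K|P|^2=:Q_0,
\end{align*}
where $\chi=\chi(r)$. The derivative of the second term of $F$ is $\delta\eta\sum_ip_i\cdot\nabla b(q_i)p_i$, up to an error $O(\delta|r|K|p|^2)$ supported in $|r|\ge1$. On that set, $Q_0\ge c|r|K|p|^2$. We can therefore fix $\delta>0$ so that
\[
X_hF\ge Q:=\tfrac12Q_0+\delta\eta\sum_ip_i\cdot\nabla b(q_i)p_i\,.
\]

Next, we claim that
\begin{align}
|X_lF|+|X_l^2F|\le C\sqrt Q\,.\label{noiseF}
\end{align}
For $|r|\le1$, we have $F=\chi D$ and $Q\ge c(|r|^2|P|^2+|r|^4|\pi|^2)$. By \eqref{ext}, $X_lD=\pi\cdot(X_lr-A_+r)-\frac12P\cdot A_-r$. Hence $X_lF=P\cdot\alpha+\pi\cdot\beta$, where $\alpha=O(|r|)$ and $\beta=O(|r|^2)$ are smooth functions of $(\bar q,r)$ with bounded derivatives. By \eqref{ext} again, $X_l$ preserves this class of expressions, and \eqref{noiseF} follows. For $1\le|r|\le2$, it follows from $Q\ge c|p|^2$. For $|r|\ge2$, every term of $X_lF$ and $X_l^2F$ is bounded by a constant times one of
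\[
|p_i|e^{-c|q_i|^2},\qquad|\nabla b(r)\pi|,\qquad\chi(r)^2|\pi|.
\]
Each of these is at most $C\sqrt Q$, because $\chi^3\,\mathrm{Id}\le\nabla b\le\mathrm{Id}$ and $g\ge c$ there.

For a small $\vartheta>0$, we conclude that
\[
\mathscr Le^{-\vartheta F}\le\big(-\vartheta Q+C\vartheta\sqrt Q+C\vartheta^2Q\big)e^{-\vartheta F}\le Ce^{-\vartheta F}.
\]
By localisation and Fatou's lemma, $\E\,e^{\vartheta F^-(Z_s)}$ is bounded on $[0,t]$, where $F^-=\max(-F,0)$.

Finally, choose a smooth function $\zeta(|r|)$ with $-1\le|r|\zeta'\le0$, which equals $-\log|r|$ for $|r|\le\frac12$ and is constant for $|r|\ge1$. Then $X_h\zeta=|r|\zeta'\kappa D\le2F^-$, while $X_l\zeta$ and $X_l^2\zeta$ are bounded. The Cauchy--Schwarz and Jensen inequalities give
\[
\big(\E\,e^{k\zeta(|r(t)|)}\big)^2\le C\,\E\exp\Big(4k\int_0^tF^-(Z_s)\,ds\Big)\le\frac Ct\int_0^t\E\,e^{4ktF^-(Z_s)}ds.
\]
So $\E|r(t)|^{-k}<\infty$ when $kt\le\tau_-:=\vartheta/4$. Since $|p|\le C\sqrt h\,(1+|r|^{-1})$, H\"older's inequality and Proposition~\ref{global} give the claim for the momenta.
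\end{proof}

\section{The Loss of Moments}\label{sec:loss}

\subsection{Large Momenta as Small Noise}
For $z=(q,p)$ and $\lambda>0$, write $\lambda z=(q,\lambda p)$. Let $Z^\varepsilon$ solve \eqref{sde} with noise fields $\sqrt\varepsilon\,\sigma_l$. Since $h$ is quadratic in $p$, Brownian scaling shows that
\begin{align}
s\mapsto\lambda^{-1}Z_{s/\lambda}\quad\text{solves the equation of }Z^{1/\lambda}.\label{scaling}
\end{align}
This leads us to the control system
\begin{align}
\dot z=X_h(z)+\sum_lw_l(t)X_l(z),\qquad\text{with cost}\quad I=\frac12\int|w|^2dt.\label{control}
\end{align}

We use the lower bound of Freidlin and Wentzell \cite{FW12} in the following local form. If a control of cost $I$ steers $z$ into the interior of a set $O$ in time $T$, then
\begin{align}
\mathbb P(Z_T^\varepsilon\in O)\ge e^{-(I+1)/\varepsilon}\label{FW}
\end{align}
for all small $\varepsilon$, uniformly over starting points near $z$. No ellipticity is needed. After $W$ is shifted by $\varepsilon^{-1/2}\int w$, the solution follows the controlled path with probability tending to one, and the logarithm of the Girsanov density is $-I/\varepsilon+O(\varepsilon^{-1/2})$ in probability.

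The next lemma is proved in Appendix~\ref{app:steer}. It matters that $B$ is only required to be compact in $M$, so that the constant stays bounded when some of the momenta are very small.

\begin{lemma}\label{steer}
Any point of $M_*$ can be steered to any other in arbitrarily short time. Moreover, for each compact $B\subset M$ there is a constant $C$ such that each $z\in B\cap M_*$ has a compact neighbourhood $U\subset M_*$, every point of which can be steered to $z$, and also to $2z$, in time at most $1$ and at cost at most $C$.
\end{lemma}

\begin{proposition}\label{ladder}
For each compact $B\subset M$ there is a constant $C_B$ with the following property. Suppose that a control of cost $I$ steers $z\in B\cap M_*$ to $z'$. Let $O$ be a neighbourhood of $z'$, let $t>0$, and let $Z_0\in M_*$ be fixed or random. Then, for all sufficiently large $\lambda=2^n$,
\[
\mathbb P\big(Z_s\in\lambda O\text{ for some }s\le t\big)\ge e^{-(C_B+I)\lambda}.
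\]
\end{proposition}

\begin{proof}
Take $C$ and $U$ from Lemma~\ref{steer}, and let $T$ be the duration of the control. We may assume that $O$ is compact. By \eqref{FW} and the compactness of $U$, there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every starting point in $U$,
\begin{align*}
\mathbb P(Z^\varepsilon\text{ hits }2U\text{ by time }1)&\ge e^{-(C+1)/\varepsilon},\\
\mathbb P(Z^\varepsilon\text{ hits }O\text{ by time }T+1)&\ge e^{-(C+I+1)/\varepsilon}.
\end{align*}
Fix $n_0$ with $2^{-n_0}\le\min(\varepsilon_0,t/8)$. By Lemma~\ref{steer} and the support theorem \cite{SV72}, $Z$ hits $2^{n_0}U$ before time $t/2$ with positive probability.

By \eqref{scaling}, for $j\ge n_0$ the process passes from $2^jU$ to $2^{j+1}U$ within time $2^{-j}$ with probability at least $e^{-(C+1)2^j}$. Likewise, it passes from $2^nU$ to $2^nO$ within time $(T+1)2^{-n}$ with probability at least $e^{-(C+I+1)2^n}$. For large $n$, the total time is at most $t$. The strong Markov property gives the claim with $C_B=2C+3$.
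\end{proof}

\subsection{Persistence of Capture}
Consider a solution $z(s)$ of the deterministic equations, with the landmarks divided into one pair and $N-2$ single landmarks. We call it a \emph{capture orbit of rate $a>0$} if, as $s\to\infty$,
\begin{itemize}
\item for the pair, $r\to0$, $D\to-a$ and $\omega$ converges;
\item for each cluster $\alpha$, both $P_\alpha$ and $\bar q_\alpha/s$ converge to the same vector $v_\alpha$, and the $v_\alpha$ are non-zero and pairwise distinct.
\end{itemize}

\begin{lemma}\label{persist}
On a capture orbit of rate $a$ there is a point $z(T)$ with a neighbourhood $O$ such that the following holds. For all small $\varepsilon$ and all starting points in $O$, with probability at least $\frac12$, the process $Z_s^\varepsilon$ satisfies
\[
|r|\le e^{-as/4},\quad D\le-a/2,\quad|P|\le C,\quad|q|\le C(1+s)\qquad\text{for all }s\ge0.
\]
\end{lemma}

\begin{proof}
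Let $Y$ collect $D$, $\omega$ and the $P_\alpha$, and let $Y_\infty$ be its limit along the orbit. Fix $\delta>0$ smaller than one tenth of each of $1$, $a$, $|v_\alpha|$ and $|v_\alpha-v_\beta|$, $\alpha\ne\beta$. Put $\rho=4|r(T)|$. For large $T$ we have $\rho\le1$, and we can choose a bounded $O$ on which
\[
|Y-Y_\infty|<\delta/4,\qquad|\bar q_\alpha-Tv_\alpha|<\delta T/2,\qquad|r|<\rho/2.
\]
Start the clock at $T$, and stop the process when one of the inequalities
\begin{align}
|Y-Y_\infty|<\delta,\qquad|\bar q_\alpha-sv_\alpha|<2\delta s,\qquad|r|<\rho\,e^{-a(s-T)/4}\label{tube}
\end{align}
first fails. Until then, the clusters have bounded size and lie at distance at least $cs$ from each other and from the origin. Also, $\kappa D\le-a/4$.

By \eqref{pair1}, \eqref{pair2} and Lemma~\ref{tidal}, the It\^o drifts of $Y$, $\bar q_\alpha$ and $\log|r|$ are $0$, $P_\alpha$ and $\kappa D$, up to errors $O(|r|^2+e^{-cs^2})$. For large $T$, these errors integrate to less than $\delta/4$. The martingale parts have total quadratic variation $O(\varepsilon)$, so for small $\varepsilon$ they all stay below $\delta/4$ with probability at least $\frac12$. On this event,
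\[
|Y-Y_\infty|\le\tfrac34\delta,\qquad|\bar q_\alpha-sv_\alpha|\le\delta s,\qquad|r|\le\tfrac12e^{\delta/2}\rho\,e^{-a(s-T)/4}.
\]
Hence the process is never stopped, and \eqref{tube} gives the claim.
\end{proof}

\subsection{Proof of the Main Result}
The last ingredient separates three landmarks from two. It is proved in Appendix~\ref{app:three}.

\begin{proposition}\label{cheap}
Let $N\ge3$. There is a compact set $B\subset M$ such that, for every large $L$, a control of cost $O(\log L)$ steers some point of $B\cap M_*$ onto a capture orbit of rate at least $\sqrt L$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
The finiteness statements are Propositions~\ref{global} and~\ref{finite}. Suppose now that a control of cost $I$ steers a point of $B\cap M_*$ onto a capture orbit of rate $a$. By symmetry, we may take the captured pair to be any given pair $(i,j)$. We continue with the zero control up to the point $z(T)$ of Lemma~\ref{persist}.

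Apply Proposition~\ref{ladder} on $[0,t/2]$, and then Lemma~\ref{persist} together with \eqref{scaling}. Recall that $|\pi|\ge|D|/|r|$. For large $\lambda=2^n$, we find that with probability at least $\frac12e^{-(C_B+I)\lambda}$,
\begin{align}
|q_i(t)-q_j(t)|\le e^{-a\lambda t/8},\qquad|p_i(t)|\ge e^{a\lambda t/8},\qquad|q(t)|\le C\lambda.\label{event}
\end{align}
Letting $\lambda\to\infty$ shows that the moments \eqref{moments} are infinite whenever
\[
kt>\tau:=8(C_B+I)/a.
\]
The configurations allowed by \eqref{event} have volume at most $C\lambda^{dN}e^{-da\lambda t/8}$. By H\"older's inequality, a density in $L^\gamma$ is therefore impossible when $d(1-1/\gamma)t>\tau$.

For $N=2$, the point $q=(0,e_1)$, $p=(2e_1,-e_1)$ has $\cE>0$, $\omega=0$, $D<0$ and $P\ne0$. It lies on a capture orbit, and we obtain a finite $\tau_+$ with $I=0$. For $N\ge3$, Proposition~\ref{cheap} gives $\tau=O(L^{-1/2}\log L)$, which tends to zero as $L\to\infty$.
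\end{proof}

\begin{remark}[Weak noise]
By \eqref{scaling}, multiplying the noise fields by $\nu>0$ replaces $\tau_\pm$ by $\nu^{-2}\tau_\pm$. Weak noise thus postpones the loss of moments for two landmarks. For three or more, the loss remains immediate.
\end{remark}

\section{Discussion and Outlook}

Theorem~\ref{main} bears on both inference methods of \cite{AHS19}. Under its hypotheses, the cost function of the moment method is well defined, since it involves only the positions. For $N\ge3$, however, the unknowns $\langle p\rangle$ and $\langle pp\rangle$ of the moment equations do not exist as expectations at any $t>0$. Already in the equation for $\langle q_i\rangle$, the velocity $u(q_i)=\sum_jp_jK(q_i-q_j)$ is integrable while its summand $p_i$ is not. This is compatible with the good numerical agreement reported in \cite{AHS19}, since the divergence comes from events of vanishing probability. An error analysis of the closure will have to truncate the momenta, or use variables such as $u$ and its derivatives, which have all moments.

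For bridge sampling with $N\ge3$, the boundedness required in \cite[Assumption 1]{AHS19} fails for every initial probability density. It also fails for every fixed initial point in $M_*$. We do not claim that the bridge formula itself is false. Our argument concerns configurations near collision, and says nothing against local bounds around a target with distinct landmarks.

Several questions remain open. We have not shown that $\tau_-$ and $\tau_+$ can be taken equal, nor found the exact tail of $|p|$ for $N\ge3$. We have also not treated $d=1$, Mat\'ern kernels, or B-spline noise fields.

\appendix

\section{Steering at Bounded Cost}\label{app:steer}

To obtain a bound that is uniform for small momenta, we steer the Jacobians of the deformation instead of the momenta themselves.

\begin{proof}[Proof of Lemma~\ref{steer}]
Let $\mathcal F$ be the manifold of points $\xi=(q,G)$, where the $q_i$ are distinct and $G\in GL^+(d)^N$. It is connected because $d\ge2$. For $p^0\in\R^{dN}$, put
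\[
\Pi_{p^0}(q,G)=\big(q,(G_i^{-T}p_i^0)_i\big)\in M.
\]
The system \eqref{control} is the image under $\Pi_{p^0}$ of
\[
\dot q_i=v(q_i),\qquad\dot G_i=\nabla v(q_i)G_i,\qquad v=u+\sum_lw_l\sigma_l,
\]
where $u$ is computed from $\Pi_{p^0}(q,G)$. The drift depends smoothly on $p^0$. The controlled fields do not depend on $p^0$, and they are bracket generating on $\mathcal F$ by Assumption~\ref{A}(ii).

By Chow's theorem in the form of normal reachability \cite{Sus76}, any $\xi$ is joined to any $\xi'$ by a finite composition of flows of the controlled fields, whose endpoint is a submersion as a function of the flow times. We realise this composition by a piecewise constant control of duration $\theta$ and cost $O(1/\theta)$. After time is rescaled to $[0,1]$, the drift carries a factor $\theta$. By the implicit function theorem at $\theta=0$, the flow times can be adjusted to steer exactly, for all small $\theta$ and all data near a given triple $(\xi,\xi',p^0)$. Hence, for $(\xi,\xi',p^0)$ in a compact set, exact steering is possible in time at most $1$ and at bounded cost.

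If all $p_i^0\ne0$, then $\Pi_{p^0}$ is a submersion onto $M_*$. This gives the first claim. For the second, choose a compact set $\mathcal K\subset\mathcal F$ whose interior contains $(q,\mathrm{Id})$ and $(q,\frac12\mathrm{Id})$ for all $(q,p)\in B$. For $z=(q,p)\in B\cap M_*$, the map $\Pi_p$ sends these two points to $z$ and $2z$. We can therefore take $U=\Pi_p(\mathcal K)$.
\end{proof}

\section{A Fast Capture at Logarithmic Cost}\label{app:three}

We here prove Proposition~\ref{cheap}. In forward time, the path has four stages.
\begin{enumerate}
\item Landmarks $3,\dots,N$ leave the origin at bounded speed, near time $-\sqrt L$.
\item Just before time $0$, the control contracts the pair $(1,2)$, gives it a spin of order $L$, and launches it at bounded speed.
\item The pair overtakes landmark $3$ and breaks up near time $L$.
\item Landmark $1$ flies back towards landmark $3$ and captures it.
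\end{enumerate}
We prescribe the state at time $L$ and integrate in both directions. All constants are independent of $L$, and $o(\cdot)$ refers to $L\to\infty$. A quantity is \emph{negligible} if it is $O(L^{-n})$ for every $n$.

\subsection{The state at time $L$}
Put
\[
P_0=2e_1+e_2,\qquad\n=-\frac{e_1+e_2}{\sqrt2},\qquad\n^\perp=\frac{e_1-e_2}{\sqrt2},\qquad s_*=\sqrt2-\tfrac12.
\]
For the pair $(1,2)$, we set
\[
\bar q=LP_0,\qquad P=P_0,\qquad\pi=L\n,\qquad r=L\n+\beta\n^\perp.
\]
Then $D=L^2$, $|\omega|=\beta L$ and $\cE=(2+o(1))L^2$. By the intermediate value theorem, we can choose $\beta\in(1,2)$ so that
\begin{align}
\cE-|\omega|^2=L^{-2}.\label{critical}
\end{align}
For the other landmarks, we set $p_j=v_j$ and $q_j=(L+\sqrt L)v_j$, where
\[
v_3=\frac{q_1+s_*p_1}{L+\sqrt L+s_*}\,,\qquad v_j=-je_1\quad(j\ge4).
\]
Since $q_1+s_*p_1=L(P_0+\sqrt2\,\n)+O(1)=Le_1+O(1)$, we have $v_3=e_1+o(1)$. Moreover,
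\begin{align}
q_1-q_3=-s_*(p_1-p_3).\label{aim}
\end{align}
All momenta are non-zero. They remain so along any controlled path, since each $p_i$ solves a linear homogeneous equation.

\subsection{The capture}
For $t\ge L$ we use no control, and the clusters are the pair $(1,3)$ and the remaining single landmarks. By \eqref{aim}, this pair starts with $\omega=0$, $D<0$ and $|r|=s_*L+O(1)<L$. It also has
\[
\cE=-2(1-K)\,p_1\cdot p_3=(\sqrt2+o(1))L.
\]

We work for as long as the clusters have size at most $L^3$ and mutual distance at least $t/2$. By Lemma~\ref{tidal}, the time integral of the interaction terms is negligible. Thus \eqref{D2} gives $D\le-\sqrt L$, and $|r|$ decreases exponentially. By \eqref{D2} again, the sizes are $O(L^2)$. For each cluster,
\[
\bar q(t)=\bar q(L)+\theta P(L)+o(t),\qquad\tfrac12(t-L)\le\theta\le t-L,
\]
uniformly in $t$, with $\theta=t-L$ for single landmarks.

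It remains to check the distances. The pair has momentum $L\n+O(1)$ and landmark $2$ has momentum $-L\n+O(1)$. At time $L$, the centre of the pair satisfies $\n\cdot(\bar q-q_2)=L+\frac12|r|+O(1)$. Hence $\n\cdot(q_i-q_2)\ge t-o(t)$ for $i=1,3$.

For $j\ge4$, consider the line through $LP_0$ with direction $\n$. While $t\le L+\sqrt L$, the centre of the pair and $q_2$ stay within $o(t)$ of this line, whereas $q_j$ is at distance more than $2t$ from it. At later times, their norms exceed $ct\sqrt L$, whereas $|q_j|=O(t)$. Landmarks $1$ and $3$ always lie within $t/2$ of their centre. Finally, the $q_j$ with $j\ge4$ are at least $t-o(t)$ apart.

All distances between clusters are therefore at least $t-o(t)$, so the working conditions hold for all $t\ge L$. The interaction terms are integrable in time, so $\cE$, $\omega$ and the momenta of the clusters converge. The limiting momenta are $\pm L\n+O(1)$ and $-je_1+o(1)$, which are non-zero and distinct. By \eqref{pair1} and \eqref{D2}, this is a capture orbit of rate at least $\sqrt L$.

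\subsection{The flight of the pair}
We now go backwards from time $L$ without control, on the interval $-\frac12\sqrt L\le t\le L$. The clusters are the pair $(1,2)$ and the remaining single landmarks. We work for as long as their sizes are at most $L^3$ and their distances at least $L^{1/4}$, so that the interactions are negligible.

By \eqref{D2} and \eqref{critical}, $D\asymp L^{-1}+L|r|$. Therefore
\begin{align}
\frac{d|r|}{dt}\asymp\frac{L^{-1}|r|+L|r|^2}{1+|r|^2}\,.\label{radial}
\end{align}
Going backwards, $|r|$ decreases, and it reaches $1$ within time $O(1)$. After that, $R=1/|r|$ satisfies $-\dot R\asymp L+R/L$. In particular, $|r|\asymp L^{-2}$ at times $t=O(1)$.

From \eqref{radial} we also get $1-K\le CL^{-1}\,d|r|/dt$, so that $\int_t^L(1-K)\,ds=O(1)$. Up to negligible errors,
\[
\bar q(t)=\Big(t+\frac12\int_t^L(1-K)\,ds\Big)P_0,\qquad q_j(t)=(t+\sqrt L)v_j\quad(j\ge3).
\]
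The sizes are $O(L^2)$. While $|r|\ge1$, we have $t=L-O(1)$, so $|\bar q-q_j|\ge(\sqrt2-o(1))L$, whereas $|r|\le L+2$. Once $|r|\le1$, all distances between clusters are at least $c\sqrt L$, because the $v_j$ stay a fixed distance from each other and from the line $\R P_0$. The working conditions thus hold throughout.

We stop at a time $t_0=O(1)$ at which the coefficient of $P_0$ vanishes. At this time,
\begin{align}
\bar q=o(1),\quad|P|\le3,\quad|r|\asymp L^{-2},\quad y:=|D|+|r|\big(|\omega|+|P|\big)=O(L^{-1}).\label{launch}
\end{align}

\subsection{The control}
The system \eqref{control} and its cost are invariant under $(t,p,w)\mapsto(-t,-p,-w)$, and so is \eqref{launch}. We may thus continue backwards by solving the reversed system forwards. In this subsection, all variables and derivatives refer to the reversed system.

By Assumption~\ref{A}(iii), there is $0<\delta\le1$ such that the $2$-jets of the $\sigma_l$ span at every point of the ball $|x|\le\delta$. For $|\bar q|\le\delta$ and $|P|\le4$, we can therefore choose a smooth and bounded feedback $w$ for which $v=\sum_lw_l\sigma_l$ satisfies
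\[
v(\bar q)=-P,\qquad\nabla v(\bar q)=A:=2\,\mathrm{Id}-\frac{rr^T}{|r|^2}\,,\qquad\nabla^2v(\bar q)=0.
\]
This field holds the pair in place, pulls it apart and removes its spin. Note that
\[
Ar=r,\qquad A\pi\wedge r=2\omega,\qquad A\ge\mathrm{Id}.
\]
For $|r|\le1$, Taylor expansion gives $X_vr=r+O(|r|^3)$, $A_+=A+O(|r|^2)$ and $A_-=O(|r|^3)$. Inserting these in \eqref{ext} and adding \eqref{pair1} and \eqref{pair2}, we obtain for the isolated pair
\begin{gather*}
\dot{\bar q}=O(|r|^2),\qquad\tfrac d{dt}\log|r|=1+\kappa D+O(|r|^2),\qquad\dot D=O(y^2+|r|y),\\
\dot P=-AP+O(|r|y),\qquad\dot\omega=-\omega+O(|r|y).
\end{gather*}
In $y$, the growth of $|r|$ is compensated by the decay of $|\omega|$ and $|P|$. Hence, almost everywhere,
\begin{align}
\dot y\le C(y+|r|)\,y.\label{ydot}
\end{align}

Fix a small $r_0\in(0,1)$, independent of $L$. We run the feedback for as long as
\[
|r|\le r_0,\qquad y\le L^{-1/2},\qquad|\bar q|\le\delta,\qquad|P|\le4,
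\]
and the working conditions of the previous subsection hold. The interactions, and the effect of the control on landmarks $3,\dots,N$, are then negligible by Lemma~\ref{tidal}. Since $\frac d{dt}\log|r|\ge\frac12$, this stage lasts a time $O(\log L)$, and $\int|r|\,dt\le2r_0$. The other landmarks therefore stay at distance at least $c\sqrt L$ from the origin and from each other. The size of the pair is at most $C(1+y/|r|)=O(L^{3/2})$.

Gronwall's inequality in \eqref{ydot} gives $y=O(L^{-1})$. It follows that $|P|\le3+o(1)$, and that $|\bar q|\le Cr_0^2+o(1)<\delta$ for small $r_0$. The stage can thus only end with $|r|=r_0$. At that moment $|p_1|+|p_2|=O(L^{-1})$. As $w$ is bounded, the cost is $O(\log L)$.

\subsection{The initial state}
We return to the original time, and continue backwards without control until $s=t+\sqrt L$ has decreased to a large constant $T$. We work for as long as $|q_1|,|q_2|\le3$, all $|p_i|\le N+1$, and $|q_j-sv_j|\le1$ for $j\ge3$. Every kernel term that couples a landmark $j\ge3$ to another landmark is then $O(e^{-cs^2})$. These landmarks therefore deviate from free motion by $O(e^{-cT^2})+o(1)$.

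The quantity $\mu=|p_1|+|p_2|$ satisfies $|\dot\mu|\le C\mu(\mu+e^{-cs^2})$. It therefore remains $O(L^{-1})$ over this time interval of length $O(\sqrt L)$. Consequently, $q_1$ and $q_2$ move by $O(L^{-1/2}+e^{-cT^2})$.

We fix $T$, independently of $L$, so that all these displacements and deviations are less than $r_0/4$ for large $L$. The working conditions then hold down to $s=T$. At that time the positions and momenta are bounded, and the landmarks are at least $r_0/2$ apart, uniformly in $L$. The state thus lies in a fixed compact set $B\subset M$. Read forwards from this state, the path has cost $O(\log L)$ and ends on a capture orbit of rate at least $\sqrt L$. This proves Proposition~\ref{cheap}.\qed

\end{document}
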